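# Economically Viable Randomness without Collective Punishment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what an economically viable randomness (EVR) source gains by fining participants who did nothing wrong. In our model, $n$ accounts deposit one coin each and produce a random string for an application with a jackpot of $P$ coins. They interact in rounds of ideal secure computation with identifiable abort. We require that no coalition omitting at least one account profits in expectation from predicting or biasing the string, and that an account that never aborts loses at most $\gamma\in[0,1]$ coins.

For $P\ge4$ and $n\ge64\log P$, we prove that the least expected number of rounds needed to reveal the string, when nobody aborts, is

$$\Theta\!\left(1+\frac{P^2}{(\gamma n+\kappa)^2}\right),\qquad\text{where}\quad \kappa=\log\log P+\frac{\log P}{\log(n/\log P)}.$$

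In this model, the jackpot $P=n/3$ of Yakira et al. takes two rounds with collective punishment. Without it, $\Theta((n/\log\log n)^2)$ rounds are necessary and sufficient.

## 1 Introduction

### 1.1 Motivation and Goal

Yakira, Asayag, Grayevsky and Keidar [23] showed that $n$ one-coin deposits can back a lottery with a jackpot of $n/3$ coins. If an informant reports the secret early, or if the secret is not revealed in time, their escrow takes every deposit. This includes the deposits of players who followed the protocol. They regard this *collective punishment* as unavoidable for leaks, because the escrow cannot tell who pooled shares. For timeouts, they accept it in order to keep reconstruction off-chain.

This paper asks what collective punishment buys. Can unit deposits back the same jackpot if an innocent account may lose nothing, or only a small part of its deposit? If so, what does it cost?

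The argument about leaks suggests the right setting. If the accounts other than $h$ can learn the secret early, then a leak is no evidence against $h$. We therefore ask that the outcome be hidden from every proper subset of the accounts. This also lets a gambler protect herself by registering one account, whoever owns the rest. The difficulty is that a single account can now block the reveal, and it has only one coin to lose.

### 1.2 Contributions

**A model with bounded liability.** In Sections 2 and 3 we define sources in which an account that never aborts loses at most $\gamma$ coins. Coalitions are risk-neutral and omit at least one account. They may be arbitrarily rich, sign binding agreements and pool everything they know. We measure *latency*, the expected number of reveal rounds when nobody aborts.

**The price of protecting the innocent.** Theorem 1 determines the optimal latency up to absolute constants, for every $\gamma\in[0,1]$, every output length, $P\ge4$ and $n\ge64\log P$. The table shows three cases in this range.

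| Liability | Accounts | Latency |
|---|---|---|
| $\gamma=1$ | $n\ge2P$ | at most $2$ |
| $\gamma=0$ | $n\ge P^{\delta}$, fixed $\delta>0$ | $\Theta((P/\log\log P)^2)$ |
| $\gamma=0$ | $n=\Theta(\log P)$ | $\Theta((P/\log P)^2)$ |

Collective punishment is thus avoidable, even for jackpots far above the total collateral, at a nearly quadratic cost in rounds.

**Our solution.** Sections 4 and 5 give the upper bound. Releasing the outcome in increments worth one coin each takes about $P^2$ rounds. We use increments worth $\Theta(\kappa)$ coins, and protect each by correlated noisy copies so that cancelling it requires $\Omega(\kappa)$ aborts.

**Lower bound.** Section 6 shows that no source does better. The proof uses attacks in which only $O(\kappa)$ accounts abort. The best lower bound we know for many-party coin flipping [4] makes nearly all parties abort, which costs too much when aborts are fined.

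**Scope.** Our model is incomparable with that of [23]. That work allows all players to collude, but bounds their wealth and considers only self-enforcing deviations. It also fixes the output by a commitment, whereas we let aborts change the output and make the change unprofitable. Both sides of our comparison are proved within our model. Section 7 discusses costs, and Section 8 discusses earlier work.

## 2 Model

Logarithms are in base two, and coins are divisible. A *source* consists of an escrow contract, which keeps a public record, and $n$ accounts, each of which deposits one coin. A *coalition* is any proper subset of the accounts, controlled by one strategy with unbounded computing power.

### 2.1 Phases

In the *commit phase*, the record and the accounts' private states are initialized from any joint distribution that the source chooses. This covers the honest execution of any commit protocol, and we do not charge for it.

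In the *pending phase*, bets are placed. The coalition uses its view to choose a function $f:\{0,1\}^\lambda\to[0,P]$, which gives its winnings for each outcome. Any application whose total payout is at most $P$ fits this description. We write $\bar f$ for the average of $f$ over all strings.

The *reveal phase* starts when the application's condition matures, and proceeds in rounds. The record determines when it ends, the output $x\in\{0,1\}^\lambda$, and each account's fine. Fines are burned.

### 2.2 Rounds

All accounts are initially *live*. In each round, the record specifies a randomized function with no memory of its own. It maps the live accounts' states to a public value and to new states.

The coalition first sees the public value and the new states of its own accounts. It then has two options.

- It lets the round *succeed*. The value is recorded and the states are updated.
- It names a nonempty set of its live accounts, which *default*. The round *fails* and its results are discarded. The set is recorded, and its members are no longer live.

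This is the usual idealization of secure computation with identifiable abort. Messages are verifiable, so sending a wrong one amounts to defaulting.

## 3 Problem Definition: EVR with Bounded Liability

**Definition 1 (Viable source).** A source is *$(P,\gamma)$-viable* if the following hold for every coalition and every strategy.

- **Termination.** The reveal phase ends with probability one.
- **Bounded liability.** No account is fined more than one coin. An account that does not default is fined at most $\gamma$. If nobody defaults, nobody is fined.
- **Deterrence.** $\mathbb E[f(x)-\bar f]$ is at most the expected total fine paid by the coalition.

Its *latency* is the expected number of rounds when nobody defaults.

Deterrence covers both prediction and bias. Applying it to $f$ and $P-f$ shows that, without defaults, $x$ is uniform and independent of any coalition's view in the pending phase. This corresponds to the hiding secrecy of [23].

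**Remark 1.** Suppose that bets are fixed, every player owns an account, and the application divides a fixed sum of at most $P$ coins among the players. Following a viable source is then a Strong Nash Equilibrium, even with transfers. Deterrence handles proper subsets of the players, and all players together cannot increase a fixed sum.

From now on, assume $P\ge4$ and $n\ge64\log P$, and put

$$p=\log P,\qquad \nu=n/p\ge64,\qquad \kappa=\log p+\frac{p}{\log\nu}.$$

**Theorem 1.** *For all $\lambda\ge1$, $\gamma\in[0,1]$, $P\ge4$ and $n\ge64\log P$, the optimal latency of a $(P,\gamma)$-viable source is*

$$\Theta\!\left(1+\frac{P^2}{(\gamma n+\kappa)^2}\right),$$

*where the implied constants are absolute.*

It follows from Theorems 2 and 3 below.

## 4 A Source with Bounded Liability

### 4.1 Building Blocks

**Collective sampling.** The following procedure samples a uniform element of a finite set. Let $q=\lceil n/2\rceil$.

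1. One round samples a value and gives the live accounts Shamir shares [20], of which any $q$ determine the value and fewer reveal nothing. The round is repeated with a fresh value until it succeeds.
2. A second round reconstructs the value publicly. It is repeated with the same shares until it succeeds.

If fewer than $q$ accounts remain live, the procedure stops and returns a fixed element.

**Masks.** A mask gives each small set of potential defaulters a noisy copy of a random increment.

**Definition 2 (Mask).** A *mask of order $k$ and width $B$* on a set $A$ consists of a uniform $\Delta\in\{-k,k\}$ and random integers $Y_S\in[-B,B]$, one for each $S\subseteq A$ with $1\le|S|<k$. For every $h\in A$, writing $O_h=(Y_S)_{S\ni h}$, we require that almost surely:

- **M1.** $|\mathbb E[\Delta\mid O_h]|\le1$.
- **M2.** $|\mathbb E[Y_S\mid O_h,\Delta]-\Delta|\le1$ whenever $h\notin S$.

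Fix $B=\lfloor P^{1/8}\rfloor$ and $T=8B^4$. The next lemma is proved in Appendix A.

**Lemma 1.** *There is an integer $k=\Omega(\kappa)$ with $1\le k\le B$ such that every set of at most $n$ accounts has a mask of order $k$ and width $B$.*

We use this $k$ throughout Sections 4 and 5.

### 4.2 Our Source

Our source $\mathcal S$ performs reservoir sampling [21], with each replacement decided by a random walk. It does nothing before the reveal phase.

Its public state is $(M,j,z,x,y)$. There are $M$ *tokens*, each worth probability $1/M$, and $j$ of them have been issued. The *challenger* string $y$ owns $z$ tokens, and the *holder* string $x$ owns $j-z$. Initially $j=z=0$ and $x=y=0^\lambda$. The source repeats the following.

1. If $z=j$, set $x\leftarrow y$ and $z\leftarrow0$.
2. If $z=0$ and $j=M$, output $x$ and stop.
3. Otherwise make one *move*.
   - If $z=0$, make a *draw*: choose $y$ uniformly, and set $j\leftarrow j+1$ and $z\leftarrow1$.
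   - If $z>0$, make a *step*, which adds a uniform sign to $z$, or a *stride*, described below.

The moves are implemented in two stages.

**The fast stage.** If $\gamma n<\kappa$, skip this stage and set $M=\lceil12P\rceil$. Otherwise start with $M=M_0=\lceil8P/(\gamma n)\rceil$. Use only draws and steps, and generate each by collective sampling.

After the first move in which anyone defaults, fine all $n$ accounts $\gamma/2$. Then multiply $M$, $j$ and $z$ by $\lceil12P/M_0\rceil$ and enter the slow stage.

**The slow stage.** Here $12P\le M\le20P+1$. Each account that defaults in this stage is fined $1/2$. If, after some move, at least $4P$ accounts have defaulted in this stage, the source outputs $0^\lambda$ and stops. We call this the *cutoff*.

A draw or a step takes one round, whose public value is the sampled string or sign. If that round fails, the state is unchanged. When $z>0$, the source makes a step if $\min(z,j-z)<T$, and a stride otherwise.

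**A stride.** Let $A$ be the set of live accounts.

1. *Deal.* One round samples a mask on $A$. It shares $\Delta$ among $A$, and each $Y_S$ with $S\neq A$ among $A\setminus S$. All sharings are independent and additive modulo $2B+1$. If the round fails, the stride ends.
2. *Open.* One round reconstructs $\Delta$ publicly. If it succeeds, add $\Delta$ to $z$ and end the stride.
3. *Recover.* Otherwise, for $t=1,\dots,T$, let $S$ be the set of accounts that have defaulted in this stride so far. If $|S|\ge k$, end the stride. If not, run a round that reconstructs $Y_S$ internally and publishes only a sign $\xi_t$ with mean $Y_S/T$. If this round succeeds, add $\xi_t$ to $z$.

A stride changes $z$ by at most $T$, so $z$ stays in $[0,j]$.

### 4.3 Design Rationale

In the slow stage a token is worth less than a coin, so cancelling a step does not pay. Cancelling a stride is worth $k$ tokens, so it must cost about $k$ defaults. The mask arranges this. By M1, the coalition knows little when it decides whether to fail the deal. By M2, a small set of defaulters in the opening only replaces $\Delta$ by a copy with nearly the same mean.

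That copy must not be opened directly, since the coalition would see its large noise and could default again. Recovery adds the copy as a small drift, which the fluctuation of the $T$ signs hides.

The term $\log\log P$ comes from the mask. The coalition sees $Y_S$ for every $S$ containing the outside account, so for large $n$ it could average independent noise away. We instead add one noise term for each subset of $S$, and hide each term behind those indexed by larger subsets. The noise scale then squares at every level, which allows order $\log\log P$ levels.

## 5 Analysis

Fix a coalition, its strategy and its choice of $f$. Define the value of a state by

$$W=\frac{(j-z)f(x)+zf(y)+(M-j)\bar f}{M}\in[0,P].$$

Initially $W=\bar f$, and at a regular stop $W=f(x)$. Neither line 1 nor the rescaling between stages changes $W$. We first consider the fast stage.

**Claim 1.** *Let $g$ take values in an interval of length $\ell$, and let $v$ be the result of collective sampling. Then $\mathbb E g(v)\le\bar g+\ell\Pr[\text{someone defaults}]$. If the coalition has fewer than $n/2$ accounts, then $v$ is uniform.*

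*Proof.* The first value dealt is uniform, and it equals $v$ unless someone defaults. This gives the inequality. A coalition of fewer than $n/2$ accounts has fewer than $q$ shares, so its decisions during dealing are independent of the values dealt. At least $q$ accounts remain live, so the first value dealt successfully is eventually opened. ∎

**Remark 2.** For $\gamma=1$ and $P\le n/2$, one collective sample of $x$ is already a viable source, if any default costs every account its deposit. By Claim 1, small coalitions gain nothing, and large ones lose at least $P$ whenever they default. Its latency is two.

For a move of the slow stage, let $D$ be the number of accounts that default in it, and let $D^*=\min(D,k)$. The next two lemmas are proved in Appendix A.

**Lemma 2.** *Conditioned on any history before a step or stride of the slow stage, the change $N$ in $z$ satisfies $|\mathbb EN|\le3\,\mathbb ED^*$.*

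**Lemma 3.** *From any starting state and against any coalition, the slow stage lasts $O(P^2/k^2)$ rounds in expectation.*

**Theorem 2.** *For the parameters of Theorem 1, $\mathcal S$ is $(P,\gamma)$-viable and has latency $O(1+P^2/(\gamma n+\kappa)^2)$. Against any coalition, it lasts $O(n+P^2/\kappa^2)$ rounds in expectation.*

*Proof.* Bounded liability holds by construction.

*Rounds.* A fair walk on $\{0,\dots,j\}$ started at $1$ takes $j-1$ steps in expectation. Without defaults, the fast stage therefore takes $M_0(M_0+1)$ expected rounds. When it is used, $\gamma n\ge\kappa$, so this is within the claimed latency. When it is skipped, $\gamma n<\kappa$, and Lemmas 1 and 3 give the claimed latency.

Under attack, the fast stage follows a default-free run until its last move, which has at most $n$ failed rounds. Adding the bound of Lemma 3 gives the second estimate, and termination.

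*Deterrence.* In a fast move, the possible new values of $W$ lie in an interval of length $2P/M_0\le\gamma n/4$. Their uniform average is the old value. By Claim 1, a coalition of fewer than $n/2$ accounts leaves the expectation of $W$ unchanged. A larger one raises it by at most $(\gamma n/4)\Pr[\text{someone defaults}]$, and it pays at least $\gamma n/4$ in that event.

A slow draw changes $W$ by $(f(y)-\bar f)/M$ if it succeeds, and by zero otherwise. The expected change is thus at most $(P/M)\Pr[D\ge1]$. A step or stride changes $W$ by $N(f(y)-f(x))/M$. By Lemma 2 and $M\ge12P$, every slow move raises $W$ by at most $\mathbb ED/4$ in expectation.

Let $F$ be the coalition's fast-stage fine, and let $D_{\rm tot}$ count the slow-stage defaulters so far. We have shown that $W-F-D_{\rm tot}/4$ is a bounded supermartingale. At the end, the output satisfies $f(x)\le W+D_{\rm tot}/4$, because the cutoff occurs only when $D_{\rm tot}\ge4P$. Hence $\mathbb Ef(x)\le\bar f+\mathbb E[F+D_{\rm tot}/2]$, and the last term is the coalition's expected fine. ∎

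## 6 Lower Bound

### 6.1 Backup Values

Fix any $(P,\gamma)$-viable source, and put

$$m=\left\lfloor\frac\nu4\right\rfloor\ge16,\qquad \beta=\frac12\log\frac{m-1}3,\qquad d=1+\left\lceil\frac p\beta\right\rceil+\lceil\log p\rceil,\qquad \eta=\frac{2(d+\gamma n)}P.$$

Since $m-1\ge3\nu/16$ and $\log\nu\ge6$, we have $\beta\ge\frac16\log\nu\ge1$. Hence $d\le6\kappa$ and $d\le4p$. In particular $dm\le n$, so we can choose disjoint blocks $A_1,\dots,A_d$ of $m$ accounts each. Let $\Omega=A_1\times\dots\times A_d$, and regard each $S\in\Omega$ as a set of $d$ accounts.

Consider a default-free execution. Let $R$ be its number of rounds, and let $V\in\{\pm1\}$ encode the first bit of its output.

For $i\ge0$ and $S\in\Omega$, define the *backup value* $Z^i_S\in\{\pm1\}$ as follows. If $R\le i$, it is $V$. Otherwise, it is the first output bit of a simulated continuation from the end of round $i$, in which $S$ defaults in round $i+1$ and nobody else ever defaults. The simulations use independent coins. Each needs only the record and the states of the accounts outside $S$.

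Call a random variable *$(h,i)$-known* if it is a function of the values $Z^{i'}_S$ with $h\in S$ and $i'\le i$. The coalition of all accounts but $h$ can sample such a variable before deciding whether round $i$ succeeds. If $i=0$, it can do so in the pending phase. The next lemma, proved in Appendix A, expresses deterrence in terms of correlations.

**Lemma 4.** *(a) If $\phi$ is $(h,0)$-known, then $\mathbb E[V\phi]=0$.*

*(b) If $\phi$ is $(h,i)$-known, $h\notin S$, and $i'\in\{i-1,i\}$ is nonnegative, then $|\mathbb E[(Z^{i'}_S-V)\phi]|\le\eta\,\mathbb E|\phi|$.*

### 6.2 Analysis

We use the $L^2$ norm and inner product. For vectors $g_1,\dots,g_m$, let $\bar g$ be their mean and let $\operatorname{var}(g)=\operatorname{avg}_h\|g_h-\bar g\|^2$. Expanding $\|\sum_hg_h\|^2$ gives

$$\operatorname*{avg}_{h\ne h'}\langle g_h,g_{h'}\rangle=\|\bar g\|^2-\frac{\operatorname{var}(g)}{m-1}=\operatorname*{avg}_h\|g_h\|^2-\frac{m}{m-1}\operatorname{var}(g).\tag{1}$$

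For $h\in A_1$, let $H^i_h$ be the average of $Z^i_S$ over the sets $S\in\Omega$ that contain $h$. It is $(h,i)$-known. The key lemma, also proved in Appendix A, says that these $m$ averages nearly agree.

**Lemma 5.** *For every $i\ge0$, $\operatorname{var}(H^i)\le36\eta^2$.*

**Theorem 3.** *For the parameters of Theorem 1, every $(P,\gamma)$-viable source has latency at least*

$$\max\left\{\frac15,\ \frac{P^2}{1200\,(\gamma n+6\kappa)^2}\right\}.$$

*Proof.* Averaging over distinct $h,h'\in A_1$, define

$$\Psi_i=\operatorname*{avg}_{h\ne h'}\langle V-H^i_h,\;V-H^i_{h'}\rangle.$$

By Lemma 4(a) and (1),

$$\Psi_0=1+\operatorname*{avg}_{h\ne h'}\langle H^0_h,H^0_{h'}\rangle\ge1-\frac1{m-1}\ge0.9.$$

Also $\Psi_i\le4\Pr[R>i]$, since $H^i_h=V$ when $R\le i$. We show that $\Psi_i$ decreases slowly.

Fix $i\ge1$. Let $e_h=H^i_h-H^{i-1}_h$ and $\delta^2=\operatorname{avg}_h\|e_h\|^2$. The variable $e_h$ is $(h,i)$-known, and no set in $\Omega$ contains two accounts of $A_1$. For $h'\ne h$ and $i'\in\{i-1,i\}$, Lemma 4(b) therefore gives

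$$|\langle e_h,\;V-H^{i'}_{h'}\rangle|\le\eta\|e_h\|.\tag{2}$$

Subtracting the two instances of (2) yields $\operatorname{avg}_{h\ne h'}\langle e_h,e_{h'}\rangle\le2\eta\delta$. Lemma 5 and the triangle inequality give $\operatorname{var}(e)\le144\eta^2$. By (1), $\delta^2\le2\eta\delta+154\eta^2$, so $\delta\le14\eta$. Using (2) again,

$$\Psi_{i-1}-\Psi_i=\operatorname*{avg}_{h\ne h'}\Big(\langle e_h,V-H^{i-1}_{h'}\rangle+\langle V-H^i_h,e_{h'}\rangle\Big)\le2\eta\delta\le28\eta^2.$$

Thus $4\Pr[R>i]\ge0.9-28\eta^2i$ for all $i\ge0$. Taking $i=0$ gives $\mathbb ER\ge1/5$. Summing over $i$ gives

$$4\,\mathbb ER\ge\int_0^\infty(0.9-28\eta^2t)^+\,dt=\frac{0.81}{56\eta^2}.$$

Substituting $\eta\le2(\gamma n+6\kappa)/P$ completes the proof. ∎

**Remark 3.** The proof uses two facts about rounds. Backups can be sampled without the defaulters' states, and the coalition sees a round's results before deciding. Both also hold for ordinary broadcast protocols with a rushing coalition, so the lower bound applies to them too.

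## 7 Practical Considerations

Our theorems concern ideal rounds, and we have not implemented $\mathcal S$. An implementation would authenticate the shares and replace each round by constant-round secure computation with publicly identifiable abort, such as [3]. Its guarantees would then be computational.

A stride deals up to $n^{k}$ shared values, so the optimal source is not polynomial-time in general. Taking $k=1$ removes the masks. The same proofs then give a source with polynomial work per round and latency $O(P^2)$ at $\gamma=0$. The saving of a factor $\kappa^2$ is asymptotic, and our constants do not deliver it at realistic sizes.

For design purposes, the main message concerns $\gamma$. In the range of Theorem 1, a large jackpot can be revealed in a constant number of rounds exactly when $\gamma=\Omega(P/n)$.

## 8 Related Work

**Blockchain-based randomness.** The EVR problem, unit deposits and the remark on collective punishment come from [23]. Earlier protocols with penalties [1, 6] fine only aborting parties, but need deposits at least as large as the prize. Tournament lotteries [17, 18] avoid deposits by treating an abort as a loss, and game-theoretic coin tossing [8] also relies on the parties' preferences. A general source cannot do this, because it does not know which outcome a defaulter wants.

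**Informing.** Later work studies evidence of collusion [12], whistleblowing against colluders who use smart contracts [16], and access structures that protect non-colluders from loss [14]. These works deter the early reconstruction of a shared secret. We know of no earlier work that determines the latency of a randomness source as a function of innocent liability.

**Fair coin flipping.** This literature is technically the closest. It bounds the total bias of an $r$-round protocol, whereas we bound the bias relative to the expected fine. Cleve [9] proved that bias $\Omega(1/r)$ is unavoidable. In the majority protocol [2], each abort gains $O(1/\sqrt r)$. For $\gamma=0$, these results suggest a latency between $P$ and $P^2$.

Bias $O(1/r)$ is achievable for two parties [19], and nearly so for three [15]. Backups shared among the surviving subsets appear in [5, 15]. Buchbinder et al. [7] combine noisy backups, recovery by biased coins and a hierarchy of noise levels. They beat the majority protocol for at most $\frac12\log\log r$ parties. We take these ingredients from them. Our additions are a mask whose width does not depend on the number of accounts, and a recovery that keeps the original backups across successive defaults. The two masks use randomized response [22] and Laplace noise [11].

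Beimel et al. [4] prove bias about $1/(\sqrt r\log^ar)$ when $n^a\ge r$, using attacks in which nearly all parties abort. Even confined to $r^{1/a}$ parties, this guarantees a gain per abort of only about $1/(r^{1/2+1/a}\log^ar)$. For every $a$, that falls short of $1/\sqrt r$ by more than any polylogarithmic factor.

We borrow from [4] the averaging of backups over many subsets, and from [4, 10] the idea of tracking the progress of a martingale. Lemma 5, which uses the Efron–Stein decomposition [13], is what makes our bound tight. Our attacks may be triggered rarely, so we claim no new bound on total bias.

## 9 Conclusion

In our model, collective punishment is not needed to support a large jackpot with small deposits. Its benefit is speed. With at least $64\log P$ accounts, an optimal source releases the outcome in increments worth about $\gamma n+\kappa$ coins, and the latency is the square of the ratio of the jackpot to this amount.

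We leave open the case of fewer accounts, whether polynomial work suffices for the optimal latency, and how the bound improves when many accounts are known to stay outside the coalition.

## A Formal Proofs

**Lemma 1 (restated).** *There is an integer $k=\Omega(\kappa)$ with $1\le k\le B$ such that every set of at most $n$ accounts has a mask of order $k$ and width $B$.*

*Proof.* A mask of order $1$ consists of $\Delta$ alone. This settles bounded $P$, where $\kappa$ is bounded, so assume that $P$ exceeds a large absolute constant.

If an observation has log-likelihood ratio $\ell$ between $\Delta=k$ and $\Delta=-k$, the posterior mean of $\Delta$ has absolute value

$$k\tanh(|\ell|/2)\le k|\ell|/2.\tag{3}$$

We give two constructions.

*First construction.* Let $k=\lfloor p/(40\log\nu)\rfloor$, and suppose $k\ge1$. Given $\Delta$, choose the $Y_S\in\{-B,B\}$ independently with mean $\Delta$. Then M2 holds with no error.

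There are at most $K=(en/k)^k$ variables. Since $k\le p/240$ and $t\log(ep/t)$ increases on $(0,p]$,

$$\log K=k\log\nu+k\log\frac{ep}k\le\frac p{40}+\frac p{240}\log(240e)<\frac p{10}.$$

For large $P$, this gives $B\ge2k^2K$. Each variable contributes at most $\ln\frac{B+k}{B-k}\le4k/B$ to $|\ell|$. By (3), the posterior mean is at most $2k^2K/B\le1$ in absolute value, which is M1.

*Second construction.* Let $k=\lfloor\frac12\log p\rfloor$, $c=2^{k+7}$ and $b_i=c^{2^i-1}$, so that $b_{i+1}=cb_i^2$. For large $P$ we have $b_k^2\le B$, because $\log b_k^2\le(k+7)2^{k+1}=O(\sqrt p\log p)$.

Put $g_\emptyset=\Delta$. For each $U\subseteq A$ with $1\le|U|\le k$, independently sample $g_U$ with density proportional to $e^{-|g|/b_{|U|}}$. Define

$$\tilde Y_S=\sum_{U\subseteq S}g_U,$$

and let $Y_S$ be the integer in $[-B,B]$ nearest to $\tilde Y_S$.

Fix $h$. For $h\notin U$ and $|U|<k$, put $o_U=g_U+g_{U\cup\{h\}}$. If $h\in S$, then $\tilde Y_S=\sum_{U\subseteq S\setminus\{h\}}o_U$. It therefore suffices to prove M1 and M2 with $O_h$ replaced by the family of all $o_U$. The pairs $(g_U,o_U)$ are independent.

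Only $o_\emptyset$ depends on $\Delta$, and its log-likelihood ratio is at most $2k/b_1$ in absolute value. As $b_1\ge k^2$, (3) gives M1.

For M2, condition on $\Delta$ and all $o_U$. Take a nonempty $U$, and write $b=b_{|U|}$ and $b'=cb^2\ge2b$. The conditional density of $g_U$ is proportional to $e^{-|g|/b}w(g)$, where

$$w(g)=e^{(|o_U|-|o_U-g|)/b'}\in\big[e^{-|g|/b'},\,e^{|g|/b'}\big].$$

Its normalizing constant is at least $4b/3$. For $g\ge0$ we have $|w(g)-w(-g)|\le(2g/b')e^{g/(2b)}$. Using $\int_0^\infty g^2e^{-g/(2b)}dg=16b^3$, the conditional moments satisfy

$$|\mathbb Eg_U|\le\frac{24b^2}{b'}=\frac{24}c,\qquad \mathbb Eg_U^2\le24b^2.$$

Now let $h\notin S$. Summing over the nonempty subsets of $S$ gives $|\mathbb E\tilde Y_S-\Delta|\le24\cdot2^k/c<1/4$. The conditional $L^2$ norm of $\tilde Y_S$ is at most $k+5\cdot2^kb_{k-1}\le b_k$. Finally,

$$|Y_S-\tilde Y_S|\le\frac12+(|\tilde Y_S|-B)^+\le\frac12+\frac{\tilde Y_S^2}{4B},$$

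and the right side has conditional expectation at most $3/4$. This proves M2.

The larger of the two orders is $\Omega(\kappa)$, and it is at most $B$ for large $P$. ∎

**Lemma 2 (restated).** *Conditioned on any history before a step or stride of the slow stage, the change $N$ in $z$ satisfies $|\mathbb EN|\le3\,\mathbb ED^*$.*

*Proof.* In a step, $N$ equals a fair sign unless the round fails, in which case $N=0$. So $|\mathbb EN|\le\Pr[D\ge1]\le\mathbb ED^*$.

For a stride, fix an account $h$ outside the coalition, and show the coalition the shares of all other accounts. Sharings in which $h$ takes part reveal nothing. The view after the deal is therefore a function of $O_h$ and of randomness independent of the mask. Fix that randomness and the coalition's coins.

Since $\mathbb E\Delta=0$, it suffices to bound $\mathbb E[N-\Delta]$. Without defaults, $N-\Delta=0$. The event that the deal fails is determined by $O_h$, and on it $N-\Delta=-\Delta$. By M1, its contribution is at most its probability in absolute value.

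The event that the opening fails is determined by $(O_h,\Delta)$. Condition on a value of this pair for which it fails. Let $I_t$ indicate that recovery round $t$ is attempted, and let $S_t$ be the set it uses. Both are functions of $\xi_1,\dots,\xi_{t-1}$, including the signs of failed rounds. When $I_t=1$, we have $h\notin S_t$ and $1\le|S_t|<k$. When $I_t=0$, let $\xi_t$ be a fair sign. With $\tau=\sum_tI_t$,

$$N-\Delta=\sum_{t=1}^TI_t\Big(\xi_t-\frac\Delta T\Big)-\sum_{t\text{ failed}}\xi_t-\Big(1-\frac\tau T\Big)\Delta.\tag{4}$$

Each failed recovery round enlarges a set whose size was between $1$ and $k-1$, so there are at most $D^*-1$ such rounds. The last term vanishes unless $D\ge k$, so its absolute value is at most $D^*$.

For the first sum, put $X_t=I_t(Y_{S_t}-\Delta)$, so that the $t$-th summand has expectation $\mathbb EX_t/T$. Let $Q$ be the law under which the mask keeps its conditional distribution and the $\xi_t$ are independent fair signs, independent of the mask. By M2, $|\mathbb E_QX_t|\le1$. The true law has density

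$$L=\prod_{t=1}^T\Big(1+\frac{\xi_tI_tY_{S_t}}T\Big)$$

with respect to $Q$. Averaging over $\xi_T,\dots,\xi_1$ in turn gives $\mathbb E_QL=1$ and

$$\mathbb E_QL^2\le(1+B^2/T^2)^T\le1+2B^2/T.$$

Since $|X_t|\le2B$ and $T=8B^4$, the Cauchy–Schwarz inequality gives

$$|\mathbb EX_t|\le|\mathbb E_QX_t|+2B\sqrt{\mathbb E_Q(L-1)^2}\le1+2B\sqrt{2B^2/T}=2.$$

The conditional expectation of (4) is thus at most $2+\mathbb E[2D^*-1]\le3\,\mathbb ED^*$ in absolute value. Adding the contributions of the three cases proves the lemma. ∎

**Lemma 3 (restated).** *From any starting state and against any coalition, the slow stage lasts $O(P^2/k^2)$ rounds in expectation.*

*Proof.* For $u\ge0$, let $\psi(u)=T^2-((T-u)^+)^2$. This function is concave and differentiable, with $0\le\psi'\le2T$. Define

$$\varphi_j(z)=\frac{z(j-z)}{k^2}+\psi(\min(z,j-z)),\qquad \Phi=\varphi_j(z)+\sum_{i=j+1}^M\big(1+\varphi_i(1)\big).$$

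In every state, $0\le\Phi=O(M^2/k^2+MT+T^2)$. Line 1 leaves $\Phi$ unchanged. With $\Lambda=M/k^2+2T$, we claim that the expected change in $\Phi$ in any move is at most

$$-1+(3\Lambda+1)\,\mathbb ED^*.\tag{5}$$

A successful draw lowers $\Phi$ by one and a failed draw leaves it unchanged, so (5) holds for draws.

For a step or stride, assume by symmetry that $z\le j/2$. Let $\tilde\varphi(u)=u(j-u)/k^2+\psi(u)$. On $[0,j]$, this concave function dominates $\varphi_j$, agrees with it at $z$, and satisfies $|\tilde\varphi'|\le\Lambda$. Hence

$$\varphi_j(z+N)\le\varphi_j(z)+\tilde\varphi'(z)N-\mathbf 1[D=0].$$

To justify the last term, note that a default-free stride has $N^2/k^2=1$. A default-free step stays in $[0,T]$, where $\psi(z\pm1)=\psi(z)\pm\psi'(z)-1$. Taking expectations and applying Lemma 2 gives (5).

Because of the cutoff, the sum of $D^*$ over all moves is at most $4P+k$. Sum (5) over the first $s$ moves, or until the stage ends, and let $s\to\infty$. The expected number of moves is at most the initial value of $\Phi$ plus $(3\Lambda+1)(4P+k)$.

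Each move takes at most two rounds apart from recovery, and there are at most $4P+1$ recoveries of at most $T$ rounds each. Since $M=O(P)$ and $T\le8\sqrt P$, the total is $O(P^2/k^2+P^{3/2})$. This is $O(P^2/k^2)$ because $k\le P^{1/8}$. ∎

**Lemma 4 (restated).** *(a) If $\phi$ is $(h,0)$-known, then $\mathbb E[V\phi]=0$. (b) If $\phi$ is $(h,i)$-known, $h\notin S$, and $i'\in\{i-1,i\}$ is nonnegative, then $|\mathbb E[(Z^{i'}_S-V)\phi]|\le\eta\,\mathbb E|\phi|$.*

*Proof.* The variable $\phi$ takes finitely many values, so by scaling we may assume $|\phi|\le1$. The coalition consists of all accounts but $h$. Let $\chi(x)\in\{\pm1\}$ encode the first bit of $x$.

For (a), the coalition samples $\phi$ in the pending phase, chooses $f=\frac P2(1\pm\phi\chi)$, and never defaults. It pays no fine and $\bar f=P/2$, so deterrence gives $\pm\mathbb E[V\phi]\le0$. In particular, $\mathbb EV=0$.

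For (b), the coalition chooses $f=\frac P2(1+\chi)$. If round $i'+1$ takes place, it makes $S$ default in that round with probability $\phi^+$. This is possible because it has seen the results of round $i$ by then. It makes no other defaults.

Given the default-free execution and the samples that determine $\phi$, the output bit after this default is distributed as $Z^{i'}_S$. If round $i'+1$ does not take place, then $Z^{i'}_S=V$. The expected gain is therefore $\frac P2\mathbb E[(Z^{i'}_S-V)\phi^+]$.

By bounded liability, the coalition pays at most $d+\gamma n$ when $S$ defaults, and nothing otherwise. Deterrence gives

$$\mathbb E[(Z^{i'}_S-V)\phi^+]\le\eta\,\mathbb E\phi^+.$$

The same attack with $f=\frac P2(1-\chi)$ and probability $\phi^-$ gives $-\mathbb E[(Z^{i'}_S-V)\phi^-]\le\eta\,\mathbb E\phi^-$. Add the two inequalities, and repeat with $-\phi$. ∎

**Lemma 5 (restated).** *For every $i\ge0$, $\operatorname{var}(H^i)\le36\eta^2$.*

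*Proof.* Regard $Z=(Z^i_S)_{S\in\Omega}$ as one random variable, with $S$ uniform and independent of everything else. Let $\mathsf E_a$ average over the $a$-th coordinate of $S$, and let $\mathsf D_a=I-\mathsf E_a$. These are commuting orthogonal projections. For $1\le a\le d$, put

$$F_a=\mathsf D_1\cdots\mathsf D_a\mathsf E_{a+1}\cdots\mathsf E_dZ,\qquad u_a=\|F_a\|\le1.$$

Then $u_1^2=\operatorname{var}(H^i)$.

Fix $1\le a<d$. Let $\Pi=\mathsf D_1\cdots\mathsf D_a\mathsf E_{a+2}\cdots\mathsf E_d$, which does not act on coordinate $a+1$. For $h\in A_{a+1}$, let $Z|_h$ denote $Z$ with that coordinate fixed to $h$, and let $G_h=\Pi(Z|_h)$. The family $(G_h)$ has mean $F_a$ and variance $u_{a+1}^2$.

For each setting of the other coordinates, $G_h$ is $(h,i)$-known. Also $\Pi V=0$, because $V$ does not depend on $S$ and $a\ge1$. For $h'\ne h$ in $A_{a+1}$, Lemma 4(b) therefore gives

$$\langle G_h,G_{h'}\rangle=\langle G_h,\Pi(Z|_{h'}-V)\rangle=\langle G_h,Z|_{h'}-V\rangle\le\eta\|G_h\|.$$

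Average over $h\ne h'$. Using (1) and $\operatorname{avg}_h\|G_h\|^2=u_a^2+u_{a+1}^2$, we obtain

$$u_a^2\le\frac{u_{a+1}^2}{m-1}+\eta u_a+\eta u_{a+1}.$$

One of the three terms on the right is at least $u_a^2/3$. Writing $v_a=u_a/(3\eta)$, it follows that

$$v_a\le\max\big\{2^{-\beta}v_{a+1},\ 1,\ \sqrt{v_{a+1}}\big\}.$$

Put $w_a=\log\max(1,v_a)$. For each $a<d$, either $w_a\le w_{a+1}-\beta$ or $w_a\le w_{a+1}/2$. Moreover $w_d\le p$, because $u_d\le1$ and $\eta\ge2/P$.

There are $d-1=\lceil p/\beta\rceil+\lceil\log p\rceil$ such inequalities. Either the first kind holds at least $\lceil p/\beta\rceil$ times, or the second holds at least $\lceil\log p\rceil$ times. In both cases $w_1\le1$, so $u_1\le6\eta$. ∎
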